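\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Optimal Individual Convergence of Projected and Adaptive Heavy-ball Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Long, Wu and Tao (2021) state that the last iterate of the projected heavy-ball (HB) method with momentum $\frac{t}{t+2}$ converges at the optimal rate $O(\frac{1}{\sqrt t})$ on nonsmooth convex problems over a bounded set, with either predetermined or adaptive step sizes. We give a short proof that rests on a single one-step inequality. For predetermined step sizes, we obtain their theorem in full by an induction that evaluates no sums. The proof does without their key reformulation lemma, which can fail under constraints. For adaptive step sizes, we show that the theorem is false as printed. We prove its rate, for the whole stated range of parameters, for the recursion that the original proof actually analyzes. That recursion differs from the printed algorithm only in its projection. Neither proof calls on a regret bound or an online-to-batch theorem.
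\end{abstract}

\section{Introduction}

The heavy-ball (HB) method \citep{polyak} adds a multiple of the previous displacement to each gradient step. On nonsmooth convex problems this cannot improve on the rate $O(\frac1{\sqrt t})$ of averaged stochastic gradient descent (SGD), but it can improve the rate of the last iterate, known as the {\it individual convergence} rate. With step sizes proportional to $\frac{1}{\sqrt t}$, the individual rate of SGD is of order $\frac{\log t}{\sqrt t}$ \citep{harvey}, and a constant momentum parameter does not remove the logarithm \citep{li}.

\citet{tao21} proposed the momentum parameter $\frac{t}{t+2}$ and stated the individual rate $O(\frac1{\sqrt t})$ in two forms. Their Theorem 3 concerns projected HB, and their Theorem 5 extends it to step sizes adapted by an exponential moving average of squared gradients. Both proofs rewrite HB as a projected gradient method for an auxiliary sequence, sum a one-step inequality by parts, and estimate the accumulated squared gradients. There are three reasons to revisit this argument.
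\begin{itemize}
\item The rewriting can fail under constraints, because the auxiliary sequence may leave the feasible set. The boundedness of this sequence, which is what removes the logarithm, is then left without proof.
\item The shortest alternative known to us combines the anytime online-to-batch theorem of \citet{cutkosky} with a regret bound \citep{zinkevich,mukkamala}. This moves the summations into the regret bound. It also applies to a method that projects the auxiliary sequence, and so does not cover projected HB itself.
\item The adaptive algorithm is printed with a Euclidean projection of the iterate, whereas its proof uses a weighted projection of the auxiliary sequence.
\end{itemize}

We replace these steps by one inequality with a free parameter $c\in[0,1]$ (Lemma \ref{key}). Our results are as follows.
\begin{itemize}
\item With $c=\frac34$, an energy is bounded at each step by a convex combination of its previous value and a constant. This proves Theorem 3 of \citet{tao21} for the unchanged algorithm, with exact or stochastic subgradients (Theorem \ref{main}).
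\item With $c=1$, an energy is nonincreasing. This proves the rate in their Theorem 5, in data-dependent form, once the projection is the one used in their proof (Theorem \ref{adaptive}).
\item Some correction is unavoidable. The printed adaptive algorithm can stall at a nonoptimal point (Proposition \ref{stall}), and weighting its projection does not by itself restore the stochastic rate (Proposition \ref{slow}).
\end{itemize}

Sections \ref{sec:hb} and \ref{sec:ada} contain the complete convergence proofs. They do not depend on the counterexamples, which are given in Section \ref{sec:counter} and the supplementary material.

\section{Problem Statement and Related Work}

Let $\Q\subseteq\mathbb{R}^d$ be a closed convex set of diameter $D<\infty$, and let $f$ be convex. We study
\begin{equation}\label{problem}
\min f(\w),\quad \text{s.t. } \w\in\Q.
\end{equation}
We write $\w^*$ for a solution, $\g(\w)$ for a subgradient of $f$ at $\w$, and $\hg_t$ for the estimate of $\g(\w_t)$ used at step $t\ge1$. The starting points $\w_0,\w_1\in\Q$ and the constant $\alpha>0$ are arbitrary. The quantity to be bounded is
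$$\Delta_t=\E[f(\w_t)-f(\w^*)]\ge0 .$$

{\bf Assumption 1}. {\it For some $M>0$, all $\w\in\Q$ and all $t\ge1$,
$$\|\g(\w)\|\le M,\qquad \E[\hg_t\mid\mathcal F_t]=\g(\w_t),\qquad \E\|\hg_t\|^2\le M^2,$$
where $\mathcal F_t$ is the history before $\hg_t$ is drawn.}

This assumption is in force throughout, and it includes the exact case $\hg_t=\g(\w_t)$. For a positive definite matrix $H$, let $\|\x\|_H^2=\x^\top H\x$, and let $P^H_{\mathbf S}$ be the projection onto $\mathbf S$ in this norm. The superscript is dropped when $H=I$. Projected HB is
\begin{equation}\label{HB}
\w_{t+1}=P_{\Q}\Big[\w_t-\frac{\alpha}{(t+2)\sqrt t}\,\hg_t+\frac{t}{t+2}(\w_t-\w_{t-1})\Big].
\end{equation}

Put $\p_t=t(\w_t-\w_{t-1})$. Without constraints, $\w_t+\p_t$ moves by plain gradient steps, a change of variables used by \citet{ghadimi} and \citet{sebbouh}. Projecting this sequence gives
\begin{equation}\label{PA}
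\w_{t+1}+\p_{t+1}=P_{\Q}\Big[\w_t+\p_t-\frac{\alpha}{\sqrt t}\,\hg_t\Big].
\end{equation}
Methods of this kind are called primal averaging, and their optimal individual convergence is well understood \citep{nesterov,cutkosky,tao20,defazio}. Lemma 2 of \citet{tao21} asserts that (\ref{HB}) implies (\ref{PA}); Section \ref{sec:counter} shows that it need not. For a closely related form of momentum, \citet{defazio} had already cautioned that the equivalence holds only without projection. \citet{mai} analyze a projected momentum method directly, but for weakly convex problems, where the goal is stationarity. We know of no earlier complete proof of the rate $O(\frac1{\sqrt t})$ for (\ref{HB}).

\section{Individual Convergence of Projected HB}\label{sec:hb}

To treat both step size rules at once, consider
\begin{equation}\label{general}
\w_{t+1}=P^{H_t}_{\mathbf S_t}\Big[\w_t+\frac{\p_t-\alpha H_t^{-1}\hg_t}{t+2}\Big].
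\end{equation}
Here $H_t$ is positive definite and may depend on $\hg_t$. The set $\mathbf S_t$ is either $\Q$ or its subset
$$\Q_t=\w_t+\frac{1}{t+2}(\Q-\w_t).$$
HB (\ref{HB}) is the case $H_t=\sqrt t\,I$, $\mathbf S_t=\Q$. The only fact we quote is that projections are nonexpansive.

\begin{Lemma}\label{proj}
\citep[e.g.,][Lemma 2.1]{mukkamala} If $\mathbf S$ is closed and convex and $\mathbf u\in\mathbf S$, then $\|P^H_{\mathbf S}[\x]-\mathbf u\|_H\le\|\x-\mathbf u\|_H$ for every $\x\in\mathbb R^d$.
\end{Lemma}

\begin{Lemma}\label{key}
Suppose that $\{\w_t\}$ follows (\ref{general}). Fix $c\in[0,1]$ and put
$$\y_t=\p_t+c(\w_t-\w^*),\qquad \epsilon_t=\frac{1-c}{t+1}.$$
Then, for $t\ge1$,
\begin{equation}\label{step}
\begin{aligned}
&(1+\epsilon_t)\,\E\|\y_{t+1}\|_{H_t}^2+2\alpha(t+c)\Delta_t\\
&\qquad\le \E\|\y_t\|_{H_t}^2+2\alpha t\Delta_{t-1}+\alpha^2\,\E\|\hg_t\|^2_{H_t^{-1}}+\epsilon_t\,\E\|\w_{t+1}-\w^*\|_{H_t}^2 .
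\end{aligned}
\end{equation}
\end{Lemma}

{\bf Proof}. Let $\q=(t+2)(\w_{t+1}-\w_t)+c(\w_t-\w^*)$. The point $\mathbf u=\w_t+\frac{c}{t+2}(\w^*-\w_t)$ lies in $\Q_t\subseteq\mathbf S_t$. Applying Lemma \ref{proj} at $\mathbf u$ and scaling by $t+2$ gives
$$\|\q\|_{H_t}^2\le\|\y_t-\alpha H_t^{-1}\hg_t\|_{H_t}^2=\|\y_t\|_{H_t}^2-2\alpha\langle\hg_t,\y_t\rangle+\alpha^2\|\hg_t\|_{H_t^{-1}}^2 .$$
Since $(1+\epsilon_t)(t+1)=t+2-c$, we have $(1+\epsilon_t)\y_{t+1}=\q+\epsilon_t\,c(\w_{t+1}-\w^*)$. The squared norm is convex, so
$$(1+\epsilon_t)\|\y_{t+1}\|_{H_t}^2\le\|\q\|_{H_t}^2+\epsilon_t\|\w_{t+1}-\w^*\|_{H_t}^2 .$$
Finally, $\y_t$ is determined by $\mathcal F_t$ and $f$ is convex, so
$$\E\langle\hg_t,\y_t\rangle=\E\langle\g(\w_t),\,t(\w_t-\w_{t-1})+c(\w_t-\w^*)\rangle\ge t(\Delta_t-\Delta_{t-1})+c\Delta_t .$$
The three displays together give (\ref{step}). \hfill$\square$

\begin{Theorem}\label{main}
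The iterates of HB (\ref{HB}) satisfy, for every $t\ge0$,
$$\E[f(\w_t)-f(\w^*)]\le\Big(\frac{2D^2}{\alpha}+4\alpha M^2\Big)\frac{1}{\sqrt{t+1}} .$$
\end{Theorem}

{\bf Proof}. Take $c=\frac34$, so that $\epsilon_t=\frac1{4(t+1)}$, and set
$$L_t=\E\|\y_t\|^2+2\alpha\sqrt t\,\Delta_{t-1},\qquad C=4D^2+8\alpha^2M^2 .$$
For $t\ge1$ we have $\frac1t\le8\epsilon_t$ and
$$\frac{(t+c)^2}{t}=t+\frac32+\frac{9}{16t}\ \ge\ t+\frac32+\frac1{16(t+1)}=(1+\epsilon_t)^2(t+1).$$
Hence (\ref{step}), with $H_t=\sqrt t\,I$ and divided by $\sqrt t$, yields
\begin{equation}\label{contraction}
(1+\epsilon_t)L_{t+1}\le L_t+\frac{\alpha^2M^2}{t}+\epsilon_tD^2\le L_t+\epsilon_tC .
\end{equation}
At the start, $L_1\le(\frac74D)^2+2\alpha MD\le C$. By induction, $L_t\le C$ for all $t$. In particular $2\alpha\sqrt{t+1}\,\Delta_t\le C$. \hfill$\square$

\medskip
Three comments explain the argument and its origins.
\begin{itemize}
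\item The usual choice $c=1$ gives only $L_{t+1}\le L_t+\alpha^2M^2/t$, and the harmonic series produces a logarithm. For $\frac12<c<1$, the two terms of $L_t$ contract at rates of about $(1-c)/t$ and $(c-\frac12)/t$. This is enough to absorb an error of order $1/t$. The two rates agree at $c=\frac34$.
\item The diameter is applied only to the iterates $\w_t$, which are feasible by construction. Nothing is assumed about $\w_t+\p_t$. The same proof with $\mathbf S_t=\Q_t$ covers primal averaging (\ref{PA}).
\item Testing the projection at a point between $\w_t$ and $\w^*$ is familiar from accelerated methods \citep{beck}. Energies with an adjustable coefficient on $\w_t-\w^*$ come from the study of inertial dynamics with vanishing damping \citep{su,attouch}. We use that freedom here to absorb the subgradient error.
\end{itemize}

\section{Extension to Adaptive Step Sizes}\label{sec:ada}

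With $V_0=0$ and $\delta>0$, the adaptive step size is built from
\begin{equation}\label{EMA}
V_t=\beta_{2t}V_{t-1}+(1-\beta_{2t})\diag(\hg_t\hg_t^\top),\qquad \hat V_t=V_t^{\frac12}+\frac{\delta}{\sqrt t}I .
\end{equation}
Let $v_{t,i}$ be the $i$-th diagonal entry of $V_t$. Algorithm \ref{alg} is the adaptive HB of \citet{tao21} with one correction: its projection is $P^{\hat V_t}_{\Q_t}$, where the printed version has $P_\Q$.

\begin{algorithm}[ht]
\caption{Adaptive HB with the corrected projection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\w_0,\w_1\in\Q$, constants $\alpha,\delta>0$, a schedule $\beta_{2t}$, and $\beta_{1t}=\frac{t}{t+2}$
\FOR{$t=1,2,\dots$}
\STATE Draw $\hg_t$ and form $\hat V_t$ by (\ref{EMA}).
\STATE $\w_{t+1}=P^{\hat V_t}_{\Q_t}\big[\w_t-\frac{\alpha\beta_{1t}}{t\sqrt t}\hat V_t^{-1}\hg_t+\beta_{1t}(\w_t-\w_{t-1})\big]$, where $\Q_t=\w_t+\frac{1}{t+2}(\Q-\w_t)$.
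\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{adaptive}
Let $0<\gamma\le1$ and $1-\frac1t\le\beta_{2t}\le1-\frac\gamma t$. For every $t\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{identity}
\w_{t+1}+\p_{t+1}=P_\Q^{\hat V_t}\Big[\w_t+\p_t-\frac{\alpha}{\sqrt t}\hat V_t^{-1}\hg_t\Big]
\end{equation}
and
\begin{equation}\label{adabound}
\E[f(\w_t)-f(\w^*)]\le\frac{1}{t+1}\Big[\Delta_0+\Big(\frac{2D^2}{\alpha}+\frac\alpha\gamma\Big)\,\E\sum_{i=1}^d\big(\sqrt{tv_{t,i}}+\delta\big)\Big].
\end{equation}
The last expectation is at most $M\sqrt{dt}+d\delta$, so the rate is $O(\frac1{\sqrt t})$.
\end{Theorem}

{\bf Proof}. The dilation $\x\mapsto\w_t+(t+2)(\x-\w_t)$ maps $\Q_t$ onto $\Q$ and multiplies all distances by $t+2$. It turns line 3 into (\ref{identity}).

Line 3 is also (\ref{general}) with $H_t=(tV_t)^{\frac12}+\delta I$, whose diagonal entries we call $h_{t,i}$. Take $c=1$. Then $\|\y_t\|\le2D$ for all $t$: this is immediate for $t=1$ and follows from (\ref{identity}) afterwards. The bounds on $\beta_{2t}$ give $tv_{t,i}-(t-1)v_{t-1,i}\ge\gamma\hat g_{t,i}^2$. Thus $h_{t,i}\ge h_{t-1,i}$, and factoring the difference of squares gives $\gamma\hat g_{t,i}^2\le2h_{t,i}(h_{t,i}-h_{t-1,i})$. With $K=4D^2+2\alpha^2/\gamma$, it follows that
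$$\|\y_t\|_{H_t}^2+\alpha^2\|\hg_t\|^2_{H_t^{-1}}\le\|\y_t\|_{H_{t-1}}^2+K\tr(H_t-H_{t-1}).$$
Since $\epsilon_t=0$, inequality (\ref{step}) now says that
$$\Phi_t=2\alpha(t+1)\Delta_t+\E\big[\|\y_{t+1}\|_{H_t}^2-K\tr H_t\big]$$
is nonincreasing. So $\Phi_t\le\Phi_0\le2\alpha\Delta_0$, which gives (\ref{adabound}).

Finally, (\ref{EMA}) is a convex combination, so $\E\tr V_t\le M^2$. By Cauchy--Schwarz, $\E\tr H_t\le M\sqrt{dt}+d\delta$. This also shows that all the expectations above are finite. \hfill$\square$

\medskip
We add two comments on the relation to earlier work.
\begin{itemize}
\item Identity (\ref{identity}) is the recursion from which the appendix of \citet{tao21} derives the adaptive rate. It determines $\w_{t+1}$, so Algorithm \ref{alg} is the only method that satisfies it. Whenever the bracket in (\ref{identity}) lies in $\Q$, the corrected and printed algorithms take the same step.
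\item The ingredients for $c=1$ are known. The use of convexity is that of \citet{cutkosky} and \citet{tao21}, and the difference of squares is the standard AdaGrad estimate \citep{mcmahan,duchi}. The saving comes from merging them into one energy. In particular, two lines replace the inductive Lemma 4.1 of \citet{mukkamala}, on which both the original proof and the online-to-batch route rely. Its constant $2(2-\gamma)/\gamma$ improves to $2/\gamma$.
\end{itemize}

\section{Counterexamples}\label{sec:counter}

This section explains why we avoided the reformulation and corrected the adaptive projection. Every example starts from $\w_0=\w_1=\mathbf 0$.

\subsection{The Reformulation}

Take $\Q=[0,1]$, $f(w)=-w$, $\alpha=3$ and exact gradients. HB (\ref{HB}) gives $w_2=1$, so $w_2+p_2=3\notin\Q$ and (\ref{PA}) fails.

\subsection{The Printed Adaptive Algorithm}

The printed update is
\begin{equation}\label{printed}
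\w_{t+1}=P_\Q\Big[\w_t-\frac{\alpha}{(t+2)\sqrt t}\hat V_t^{-1}\hg_t+\frac{t}{t+2}(\w_t-\w_{t-1})\Big].
\end{equation}
In both propositions we use the admissible schedule $\beta_{2t}=1-\frac1t$.

\begin{Proposition}\label{stall}
For any $\alpha>0$ and $0<\delta\le2$, there is a problem (\ref{problem}) in $\mathbb R^2$ on which (\ref{printed}), with exact gradients, has $f(\w_t)-f(\w^*)=1$ for all $t$.
\end{Proposition}

{\bf Proof}. Let $\Q$ be the segment from $\mathbf 0$ to $\mathbf e=(3,-2)$, and let $f(\w)=\langle\g,\w\rangle$ with $\g=(1,2)$. The minimum is $f(\mathbf e)=-1$, and $V_t=\diag(1,4)$ for $t\ge1$. With $\tau=\delta/\sqrt t\le2$,
$$\langle\hat V_t^{-1}\g,\mathbf e\rangle=\frac3{1+\tau}-\frac4{2+\tau}=\frac{2-\tau}{(1+\tau)(2+\tau)}\ge0 .$$
Every negative multiple of $\hat V_t^{-1}\g$ therefore projects to $\mathbf 0$, and the iterates never move. \hfill$\square$

\medskip
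A natural attempt at a repair is to replace $P_\Q$ by $P_\Q^{\hat V_t}$ in (\ref{printed}). The two projections coincide in dimension one, so the next result rules out the stated rate for both. Its proof is in the supplementary material.

\begin{Proposition}\label{slow}
Let $\Q=[-1,1]$ and $\alpha=\delta=1$. There are a convex $1$-Lipschitz function $f$ and estimates $|\hat g_t|\le1$ satisfying Assumption 1 for which the iterates of (\ref{printed}) have
$$\limsup_{t\to\infty}\sqrt t\;\E[f(w_t)-f(w^*)]=\infty .$$
\end{Proposition}

The noise in this example changes over time. We leave open the rate of (\ref{printed}) with $P_\Q^{\hat V_t}$ when the subgradients are exact or the oracle is time-homogeneous.

\section{Conclusion}

The optimal individual convergence of projected HB follows from nonexpansiveness, convexity and one induction, once the coefficient of $\w_t-\w^*$ in the energy is lowered from $1$ to $\frac34$. The same one-step inequality gives the data-dependent rate for adaptive HB. In the adaptive case the printed statement is false, and our result concerns the corrected method (\ref{identity}).

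\begin{thebibliography}{99}

\bibitem[Attouch et~al.(2017)]{attouch}
H.~Attouch, Z.~Chbani and H.~Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. arXiv:1706.05671, 2017.

\bibitem[Beck and Teboulle(2009)]{beck}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\it SIAM Journal on Imaging Sciences}, 2009.

\bibitem[Cutkosky(2019)]{cutkosky}
A.~Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

\bibitem[Defazio and Gower(2020)]{defazio}
A.~Defazio and R.~M. Gower. The power of factorial powers: New parameter settings for (stochastic) optimization. arXiv:2006.01244, 2020.

\bibitem[Duchi et~al.(2011)]{duchi}
J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. {\it Journal of Machine Learning Research}, 2011.

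\bibitem[Ghadimi et~al.(2015)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. {\it European Control Conference}, 2015.

\bibitem[Harvey et~al.(2019)]{harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. {\it COLT}, 2019.

\bibitem[Li et~al.(2021)]{li}
X.~Li, M.~Liu and F.~Orabona. On the last iterate convergence of momentum methods. arXiv:2102.07002, 2021.

\bibitem[Mai and Johansson(2020)]{mai}
V.~V. Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. arXiv:2002.05466, 2020.

\bibitem[McMahan and Streeter(2010)]{mcmahan}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. arXiv:1002.4908, 2010.

\bibitem[Mukkamala and Hein(2017)]{mukkamala}
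M.~C. Mukkamala and M.~Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. {\it ICML}, 2017. arXiv:1706.05507.

\bibitem[Nesterov and Shikhman(2015)]{nesterov}
Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. {\it Journal of Optimization Theory and Applications}, 2015.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. {\it USSR Computational Mathematics and Mathematical Physics}, 1964.

\bibitem[Preobrazhenskaia et~al.(2026)]{preob}
M.~Preobrazhenskaia, M.~Sidorov, I.~Preobrazhenskii and E.~Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

\bibitem[Sebbouh et~al.(2021)]{sebbouh}
O.~Sebbouh, R.~M. Gower and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. {\it COLT}, 2021.

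\bibitem[Su et~al.(2016)]{su}
W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. {\it Journal of Machine Learning Research}, 2016.

\bibitem[Tao et~al.(2020)]{tao20}
W.~Tao, Z.~Pan, G.~Wu and Q.~Tao. Primal averaging: A new gradient evaluation step to attain the optimal individual convergence. {\it IEEE Transactions on Cybernetics}, 2020.

\bibitem[Tao et~al.(2021)]{tao21}
W.~Tao, S.~Long, G.~Wu and Q.~Tao. The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods. {\it ICLR}, 2021. arXiv:2102.07314.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. {\it ICML}, 2003.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof for Proposition \ref{slow}}

The oracle returns zero for a long time and then becomes noisy. \citet{preob} use a similar delay in lower bounds for AdaGrad without momentum.

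{\bf The instance}. Let $2\le n_1<n_2<\cdots$ be integers, to be chosen at the end. Put
$$r_j=4^{-j},\qquad T_j=\lceil n_j\sqrt{\log n_j}\,\rceil,\qquad f(w)=\sup_{j\ge1}\frac{\max\{|w|-r_j,0\}}{\sqrt{n_j}} .$$
The function $f$ is convex and $1$-Lipschitz, with minimum $f(0)=0$. Choose subgradients $g(w)$ with $g(0)=0$. On the interval $|w|<4r_j$ the terms of index less than $j$ vanish, so
\begin{equation}\label{slope}
|g(w)|\le n_j^{-1/2}\quad\text{whenever } |w|<4r_j .
\end{equation}
Draw an index $J$ with $\Pr(J=j)=2^{-j}$. Independently, draw $U_1,U_2,\dots$ i.i.d.\ uniform on $[-1,1]$. Set
$$\hat g_t=0\quad(t\le T_J),\qquad \hat g_t=\sign\big(U_t+g(w_t)\big)\quad(t>T_J).$$
Then $w_t=0$ for $t\le T_J+1$. In both phases, the mean of $\hat g_t$ given $J,U_1,\dots,U_{t-1}$ is $g(w_t)$. So Assumption 1 holds with $M=1$.

{\bf An event of positive probability}. Fix $j$ and write $n,r,T$ for $n_j,r_j,T_j$. With $a_s=1/(\sqrt s+1)$, define
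$$Z_k=-\sum_{s=1}^ka_s\sign(U_{T+s}),\qquad X=\frac{nZ_n}{T+n+2},$$
$$R=\frac1n\sum_{k=1}^n|Z_k-Z_n|+2\sum_{s=1}^na_s\mathbf 1\{|U_{T+s}|\le n^{-1/2}\} .$$
By Cauchy--Schwarz, the first term of $R$ has mean at most $(\frac1n\sum_{s\le n}(s-1)a_s^2)^{1/2}\le1$. The second has mean at most $4$. Hence $nR/T\to0$ in probability as $n\to\infty$. The summands of $Z_n$ are independent, centered and bounded, and $\sum_{s\le n}a_s^2\sim\log n$. By Lindeberg's central limit theorem, $X$ tends in law to a standard normal variable. Consider the event
$$A=\Big\{\frac{5r}2\le X\le3r,\quad\frac{nR}{T}\le\frac r2\Big\}.$$
It is independent of $J$. Its probability depends only on $n$ and $r$, and has a positive limit as $n\to\infty$ with $r$ fixed.

{\bf The trajectory}. Suppose that $J=j$ and that $A$ occurs. We show by induction that $|w_{T+m+1}|<4r$ for $0\le m\le n$. The case $m=0$ is clear. Let $1\le m\le n$, and assume the bound for $w_{T+1},\dots,w_{T+m}$. Since $4r\le1$, these points are interior to $\Q$, so no projection has yet had any effect. At time $t=T+s$ we have $tV_t=s$, and the update before projection reads
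$$(t+2)w_{t+1}-(t+1)w_t=(t+1)w_t-tw_{t-1}-a_s\hat g_t .$$
Summing twice, the point to be projected at time $T+m$ is
$$x=-\frac1{T+m+2}\sum_{k=1}^m\sum_{s=1}^ka_s\hat g_{T+s} .$$
By (\ref{slope}), for $s\le m$ the value $\hat g_{T+s}$ can differ from $\sign(U_{T+s})$ only if $|U_{T+s}|\le n^{-1/2}$. Therefore
$$\Big|x-\frac{mZ_n}{T+m+2}\Big|\le\frac{nR}{T}\le\frac r2,\qquad 0\le\frac{mZ_n}{T+m+2}\le X\le3r .$$
So $|x|<4r$ and $w_{T+m+1}=x$, which completes the induction. For $m=n$, the same estimate gives $w_{T+n+1}\ge X-\frac r2\ge2r$, and thus $f(w_{T+n+1})\ge r/\sqrt n$.

{\bf The choice of $n_j$}. Since $f\ge0$, at time $t=T+n+1$ we obtain
$$\sqrt t\;\E[f(w_t)-f(w^*)]\ \ge\ 2^{-j}\Pr(A)\,r\sqrt{T/n}\ \ge\ 2^{-j}\Pr(A)\,r\,(\log n)^{1/4}.$$
For fixed $j$, the right side depends only on $n=n_j$ and tends to infinity with it. Choosing $n_1,n_2,\dots$ in turn so that it is at least $j$ proves the proposition. \hfill$\square$

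\end{document}
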